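# Worst-case limits on improving Savitzky-Golay filters with a given window length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Savitzky-Golay (SG) filter is a standard denoising tool. Sadeghi and Behnia found its optimum window length $N_{opt}$ and the resulting mean square error (MSE) for every even order $n$. In this paper, we ask how much any other sliding-window estimator, linear or not, can gain. The noise is white and Gaussian, and the MSE is taken in the worst case over signals whose $(n+2)$th difference has bounded mean square. For window lengths from $n+5$ up to a sharp critical value beyond $N_{opt}$, we find the minimax MSE exactly. For those not exceeding $N_{opt}$, the gain over the SG filter is at most $1/30$, and at most $2/99$ for $n=2$. Both constants are sharp. In the limit $n\to\infty$, $N_{opt}/n\to\infty$, we find the whole tradeoff between MSE and window length. It changes form exactly at $N_{opt}$, beyond which it is given by elliptic integrals and is not reached by SG filters of any order. This limit curve tends exponentially to $2/e$ times the MSE of Sadeghi and Behnia, whereas the curve of the best SG filters converges only as the inverse square of the window length.

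## I. Introduction

Noise is often removed from a measured signal by processing the samples in a moving window. The window length fixes the delay and the memory of the method, so it is useful to know the smallest error that a given length allows. The SG filter [1] fits a polynomial of order $n$ to the $N$ samples in the window. Using the description of this filter by Chebyshev polynomials [2], Sadeghi and Behnia [3] balanced its bias and variance for $N\gg n$. With $k=n+2$, their result is

$$N_{opt}=\left[\frac k2\left(\frac{(2k)!}{k!}\right)^2\frac{\sigma^2}{v}\right]^{\frac1{2k+1}},\qquad MMSE=\frac{2k+1}{2k}\,\frac{\sigma^2\beta_n}{N_{opt}},\qquad \beta_n=\left[\frac{n+1}{2^n}\binom n{n/2}\right]^2 \tag{1}$$

where $\sigma^2$ is the noise power and $v$ is the mean square of the $k$th derivative of the signal.

Several alternatives to the SG weights have been studied. In [4] the leading term of the MSE is minimized over kernels with a restricted number of sign changes. In [5] it is minimized over linear filters on a fixed window. For a symmetric window the solution is a mixture of two SG filters, and such mixtures also appear in [6]. In [7] local polynomial fitting is shown to be asymptotically minimax among linear estimators for the error at one point. In [8-10] the smoothness of the output is optimized instead of the MSE.

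When the mean square of a derivative is bounded and the window is unlimited, the best possible constant is due to Pinsker [11]. For large $n$ his bound is about $2/e$ times the MMSE in (1). However, his filter has infinite length, and his bound does not depend on $N$.

In this paper, we give lower bounds that depend on $N$, together with filters that attain them. The bounds concern the worst-case MSE in Gaussian noise and hold for all sliding-window estimators.

- For every even $n$ and odd $N\ge n+5$, Theorem 1 gives the necessary and sufficient condition for the mixture of [5] to be exactly minimax. No Taylor approximation is used. The condition holds for $N\le N_{opt}$, where the possible gain over the SG filter is at most $1/30$.
- For $n\to\infty$ with $N_{opt}/n\to\infty$, Theorem 2 gives the minimax MSE for every limiting ratio $N/N_{opt}$.
- In the same limit, Theorem 3 shows that SG filters with freely chosen order are minimax if and only if this ratio is at most 1. To come within a factor $1+\varepsilon$ of Pinsker's bound, they need a ratio of order $\varepsilon^{-1/2}$, while the optimum is of order $\log(1/\varepsilon)$.

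The proofs use least favorable spectra as in robust Wiener filtering [12], Greville's form of the SG frequency response [13], Sonin's method [14, Section 7.31] and weighted potential theory [15]. Potential theory has been applied before to the length of equiripple filters [16].

The paper is arranged as follows. Section II presents the signal model and reviews the SG filter. The exact minimax filter is derived in section III, and the tradeoff for high order in section IV. Section V gives numerical values and section VI concludes the paper.

## II. Signal model

We observe

$$x(l)=f(l)+w(l),\qquad l\in\mathbb Z$$

where $w$ is iid Gaussian noise with zero mean and variance $\sigma^2>0$. Throughout, $n\ge0$ is even, $k=n+2=2p$ and $N=2M+1$. To avoid end effects, the signals are periodic with arbitrary period, and $\langle\cdot\rangle$ denotes the average over a period. We replace the derivative in [3] by the forward difference $\Delta$ and consider the class

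$$\mathcal F=\{f \text{ real and periodic}:\ \langle(\Delta^kf)^2\rangle\le v\},\qquad v>0.$$

The real numbers $N_{opt}$ and $MMSE$ are defined by (1).

A sliding-window estimator has the form $y(l)=\phi(x(l-M),\dots,x(l+M))$, where $\phi$ is any measurable function. It may depend on $k$, $v$ and $\sigma$. Our purpose is to find the minimax MSE

$$R(N)=\inf_\phi\ \sup_{f\in\mathcal F}\ \big\langle\mathbb E\,(y(l)-f(l))^2\big\rangle .$$

Clearly $R(N)$ is nonincreasing in $N$.

For a symmetric linear filter $h(-M),\dots,h(M)$, let $H(\omega)=\sum_jh(j)e^{-ij\omega}$ and $G=1-H$. These are polynomials of degree at most $M$ in $s=\sin^2(\omega/2)$, and every real polynomial of this degree occurs. With $\xi(\omega)=2\sin(\omega/2)$, we define

$$b(h)=\sup_{0<\omega\le\pi}\frac{|G(\omega)|}{\xi(\omega)^k},\qquad J(h)=\sigma^2\|h\|^2+v\,b(h)^2 .$$

Lemma 1 reduces the problem to linear filters. It adapts the Gaussian prior argument of [11-12] to a finite window.

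**Lemma 1**: The worst-case MSE of $h$ on $\mathcal F$ is $J(h)$. Moreover $R(N)=\min_hJ(h)$, where the minimum is over symmetric filters of length $N$.

**Proof**

Parseval's identity bounds the MSE by $J(h)$, and periodic sinusoids approach this bound. The identity filter has $J=\sigma^2$, so we may assume $\|h\|\le1$. Since $J$ is lower semicontinuous, its minimum is attained.

For the lower bound, let $\nu$ be a measure with finitely many masses $\nu_j>0$ at points $\omega_j\in(0,\pi)$, such that $\int\xi^{2k}d\nu<v$. For an integer $T$, choose distinct frequencies $\omega_{jt}\in2\pi\mathbb Q\cap(0,\pi)$, $1\le t\le T$, within $1/T$ of $\omega_j$. Let

$$f_T(l)=\sum_{j,t}\sqrt{2\nu_j/T}\,\cos(\omega_{jt}l+\varphi_{jt})$$

with independent uniform phases. For large $T$, every realization belongs to $\mathcal F$. The process is stationary, so the worst-case MSE of $\phi$ is at least $\mathbb E\,L(f_T(-M),\dots,f_T(M))$, where $L(u)=\mathbb E(\phi(u+w)-u_0)^2$.

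The function $L$ is nonnegative. It is lower semicontinuous by Fatou's lemma applied to the Gaussian density. By the central limit theorem, the window of $f_T$ converges in law to that of a stationary Gaussian process with power spectrum $\nu$. So the worst-case MSE of $\phi$ is at least its MSE for this Gaussian signal.

For a Gaussian signal the best estimator is linear. Therefore

$$R(N)\ge\sup_\nu\min_h\Big\{\sigma^2\|h\|^2+\int|1-H|^2d\nu\Big\}.$$

Taking the even part of $h$ increases neither term, so the minimum may be restricted to symmetric $h$ with $\|h\|\le1$. The expression is continuous and convex in $h$ on this compact convex set, and affine in $\nu$. By the minimax theorem [17] we may exchange the supremum and the minimum, which gives $\min_hJ(h)$. ∎

**A review of SG filter**

Let $q_0,\dots,q_{N-1}$ be the Chebyshev polynomials orthogonal on $\{-M,\dots,M\}$. The SG filter with order $n$ is

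$$W_n=\sum_{j\le n}\frac{q_j(0)}{\|q_j\|^2}\,q_j .$$

It has the least norm among filters that reproduce polynomials of degree less than $k$. We use the following properties for $N\ge k+1$. The first is standard [2-3], and the others follow from it.

**Property 1**: The polynomial $q_j$ has the parity of $j$ and leading coefficient $\binom{2j}j$. Also

$$\|q_j\|^2=\frac1{2j+1}\prod_{i=-j}^j(N+i).$$

For even $j$, with $c_j=2^{-j}\binom j{j/2}$,

$$q_j(0)=(-1)^{j/2}c_j\prod_{i=1}^{j/2}\big(N^2-(2i-1)^2\big).$$

**Property 2**: The noise gain $V_n=\|W_n\|^2$ is

$$V_n=\sum_{j\le n,\ j\text{ even}}\frac{(2j+1)c_j^2}N\prod_{i=1}^{j/2}\frac{N^2-(2i-1)^2}{N^2-4i^2}.$$

The numbers $(2j+1)c_j^2$ in this sum add up to $\beta_n=k^2c_k^2$. Hence $V_n\ge\beta_n/N$, and $V_n\sim\beta_n/N$ whenever $k/N\to0$. As $n\to\infty$, $\beta_n\sim2k/\pi$.

**Property 3**: We have $b(h)<\infty$ if and only if $h$ reproduces polynomials of degree less than $k$. Such a filter can be written as

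$$h=W_n+t\,(W_{n+2}-W_n)+h^\perp \tag{2}$$

where $h^\perp$ is orthogonal to $q_0,\dots,q_k$. Then $t\,q_k(0)=\sum_ih(i)q_k(i)=q_k(0)+\binom{2k}k\sum_ih(i)i^k$, so that

$$G(\omega)=(1-t)\mu_n\omega^k+O(\omega^{k+2}),\qquad \mu_n=\frac{k!}{(2k)!}|q_k(0)|. \tag{3}$$

## III. Minimax filter with arbitrary order

Equation (3) describes the bias at low frequencies. To find $J(h)$, we need to know when these frequencies are the worst ones. Lemmas 2 and 3 answer this question. Let

$$d=M-p,\qquad\Lambda=d(d+k+1),\qquad\gamma=k+\tfrac12,$$

$$F_0(s)={}_2F_1(-d,d+k+1;\gamma;s),\qquad F_1(s)={}_2F_1(1-d,d+k+2;\gamma+2;s).$$

The hypergeometric form in Lemma 2 goes back to [13]. We include a short proof.

**Lemma 2**: For $d\ge0$, the SG filter $W_n$ satisfies

$$\frac{dG}{ds}=p\,4^p\mu_ns^{p-1}F_0(s),\qquad |F_0|\le1\text{ on }[0,1].$$

Consequently $J(W_n)=\sigma^2V_n+v\mu_n^2$.

**Proof**

The response $H$ minimizes $\int_0^1H^2(s(1-s))^{-1/2}ds$ among polynomials of degree at most $M$ for which $s^p$ divides $1-H$. So $H$ is orthogonal in this weight to $s^pP_1(s)$ whenever $\deg P_1\le d$.

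If $\deg P<d$, the derivative of $s^{p+1/2}(1-s)^{1/2}P(s)$ has the form $s^pP_1(s)(s(1-s))^{-1/2}$. Integration by parts shows that $s^{1-p}\,dG/ds$ is orthogonal to all such $P$ in the weight $s^{k-1/2}(1-s)^{1/2}$. It is therefore a multiple of the Jacobi polynomial $P_d^{(k-1/2,\,1/2)}(1-2s)$, that is, of $F_0$. The constant follows from (3).

The modulus of this Jacobi polynomial is largest at $s=0$ [14, Theorem 7.32.1]. Integration gives $|G|\le\mu_n(4s)^p=\mu_n\xi^k$, and so $b(W_n)=\mu_n$. ∎

Thus the cost function obtained in [3] by Taylor expansion is exactly the worst-case MSE of the SG filter on $\mathcal F$.

**Lemma 3**: For $d\ge1$, the polynomial $D=F_0+(\Lambda/\gamma)\,sF_1$ satisfies $D'(0)=0$ and $|D|\le1$ on $[0,1]$.

**Proof**

In terms of rising factorials, the coefficient of $s^j$ in $D$ is

$$(1-j)\frac{(-d)_j(d+k+1)_j}{j!\,(\gamma+1)_j}.$$

Hence $D'(0)=0$ and $D=Y-sY'$, where $Y={}_2F_1(-d,d+k+1;k+\frac32;s)$. For $d=1$ we have $D=1$, so assume $d\ge2$. The hypergeometric equation is

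$$s(1-s)Y''+\big(k+\tfrac32-(k+2)s\big)Y'+\Lambda Y=0. \tag{4}$$

Put $\ell_1=\Lambda-k-2>0$ and $\ell(s)=k+\frac32+\ell_1s$. Since $D'=-sY''$, equation (4) becomes $\ell Y'=(1-s)D'-\Lambda D$. Differentiating and eliminating $Y'$ and $Y''$, we have

$$(1-s)D''+\Big[\frac{k+3/2}s-k-3-\frac{\ell_1(1-s)}\ell\Big]D'+\frac{\ell_1\Lambda}\ell D=0 .$$

Following Sonin's method, let $T=D^2+(1-s)\ell\,(D')^2/(\ell_1\Lambda)$. The last equation gives

$$T'=\frac{(D')^2}{\ell_1\Lambda s}\Big[3\ell_1s(1-s)-\ell(s)\big(2k+3-(2k+5)s\big)\Big].$$

The bracket is a quadratic that is negative at $0$ and positive at $1$. So $T$ first decreases and then increases, and

$$D^2\le\max\{T(0),T(1)\}=\max\{1,D(1)^2\}.$$

It remains to bound $D(1)$. By (4), $Y'(1)=2\Lambda Y(1)$. The Chu-Vandermonde identity then gives

$$|D(1)|=(2\Lambda-1)\frac{(1/2)_d}{(k+3/2)_d}.$$

This equals 1 at $d=1$. It does not increase from $d$ to $d+1$ provided that $(2d+1)(2d+k+2)\le(k+1)(2\Lambda-1)$. For $d\ge1$, the right side minus the left side is

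$$(2k-2)d^2+(2k^2+2k-4)d-2k-3\ \ge\ 2k^2+2k-9>0 .$$

Therefore $|D(1)|\le1$. ∎

Now let $\delta=V_{n+2}-V_n=q_k(0)^2/\|q_k\|^2$. Using (1), (3) and Property 1, we define

$$\rho=\frac{v\mu_n^2}{\sigma^2\delta}=\frac{k}{2(2k+1)}\,\frac{\prod_{i=-k}^k(N+i)}{N_{opt}^{2k+1}},\qquad\theta=\frac\rho{1+\rho},\qquad\rho_*=\frac{k(2k+3)}{2(k+1)}. \tag{5}$$

**Theorem 1**: For every even $n\ge0$ and odd $N\ge n+5$,

$$R(N)\ge\sigma^2\big[(1-\theta)V_n+\theta V_{n+2}\big].$$

Equality holds if and only if $\rho\le\rho_*$. In that case the filter $h_*=(1-\theta)W_n+\theta W_{n+2}$ is minimax among all sliding-window estimators of length $N$.

**Proof**

For a filter of the form (2), equation (3) gives $b(h)\ge|1-t|\mu_n$. Hence

$$J(h)\ge\sigma^2\big[V_n+\delta\,(t^2+\rho(1-t)^2)+\|h^\perp\|^2\big]\ge\sigma^2(V_n+\theta\delta).$$

The second inequality is an equality only for $h=h_*$. By Lemma 1, the lower bound follows, and it is attained if and only if $b(h_*)=(1-\theta)\mu_n$.

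Since $N^2-(k+1)^2=4\Lambda$, Property 1 gives

$$\frac{\mu_{n+2}}{\mu_n}=\frac{(k+1)\Lambda}{(k+2)(2k+1)(2k+3)}.$$

Applying Lemma 2 to the orders $n$ and $n+2$, we obtain for $h_*$

$$\frac{dG}{ds}=(1-\theta)\,p\,4^p\mu_ns^{p-1}\Big[\Big(1-\frac\rho{\rho_*}\Big)F_0(s)+\frac\rho{\rho_*}D(s)\Big].$$

If $\rho\le\rho_*$, the bracket has modulus at most 1 by Lemmas 2 and 3. Integration gives $|G|\le(1-\theta)\mu_n\xi^k$, as required.

If $\rho>\rho_*$, the bracket equals 1 at $s=0$ and has the positive derivative $(\rho/\rho_*-1)\Lambda/\gamma$ there. Then $G>(1-\theta)\mu_n\xi^k$ for small $s>0$, and the bound is not attained. ∎

The product in (5) is at most $N^{2k+1}$. So the condition $\rho\le\rho_*$ holds whenever

$$N\le\lambda_cN_{opt},\qquad\lambda_c=\Big[\frac{(2k+1)(2k+3)}{k+1}\Big]^{\frac1{2k+1}}>1 .$$

**Corollary 1**: If $n+5\le N\le N_{opt}$, then

$$R(N)\ge\Big(1-\frac k{(2k+1)(5k+2)}\Big)J(W_n).$$

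For each $n$, the ratio of the two sides tends to 1 as $N=N_{opt}\to\infty$.

**Proof**

By Theorem 1, $J(W_n)-R(N)=\sigma^2\delta(\rho-\theta)=\theta v\mu_n^2$. Equation (5) gives $\theta\le k/(5k+2)$. By (1), (3) and Properties 1 and 2,

$$v\mu_n^2\le\frac{\sigma^2\beta_nN^{2k}}{2kN_{opt}^{2k+1}}\le\frac{\sigma^2V_n}{2k}. \tag{6}$$

So $v\mu_n^2\le J(W_n)/(2k+1)$. All these inequalities become equalities in the stated limit. ∎

## IV. Tradeoff between MSE and window length for high order

By Corollary 1, a substantial gain requires a window longer than $N_{opt}$. In this section, we determine how long it must be. We let $v$, $\sigma$ and $N$ depend on $n$ in such a way that

$$n\to\infty,\qquad N_{opt}/n\to\infty,\qquad N/N_{opt}\to\lambda\in(0,\infty). \tag{7}$$

The second condition is the assumption $N\gg n$ of [3].

Let $\omega_0=(v/\sigma^2)^{1/(2k+1)}$. Stirling's formula gives $N_{opt}\,\omega_0\sim4k/e$. Hence

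$$\omega_0\to0,\qquad\frac{M\omega_0}k\to\frac{2\lambda}e,\qquad MMSE\sim\frac e{2\pi}\sigma^2\omega_0 .$$

From here on, $x=\omega/\omega_0$ is the normalized frequency and $z=x+iy$ is a complex variable. With $X=\xi(\omega_0x)/\omega_0$, the normalized cost is

$$\hat J(h)=\frac{\pi J(h)}{\sigma^2\omega_0}=\int_0^{\pi/\omega_0}H(\omega_0x)^2dx+\pi\sup_{0<x\le\pi/\omega_0}\frac{G(\omega_0x)^2}{X^{2k}} \tag{8}$$

and $J/MMSE\sim(2/e)\hat J$. We will show that the second term forces a passband of a certain width $a$, which the first term then measures.

**The tradeoff curve**

For $0<\kappa<1$, let $K,E$ be the complete elliptic integrals with modulus $\kappa$, and let $K',E'$ be those with modulus $\kappa'=\sqrt{1-\kappa^2}$. Define

$$a(\kappa)=\frac1{\sqrt\kappa}\exp\Big\{\frac K\pi\big(2E'-(1+\kappa^2)K'\big)\Big\},\qquad\tau(\kappa)=\frac{2K}{\pi a(\kappa)}. \tag{9}$$

We use Legendre's relation $EK'+E'K-KK'=\pi/2$ and the derivatives

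$$\frac{dK}{d\kappa}=\frac{E-\kappa'^2K}{\kappa\kappa'^2},\qquad\frac d{d\kappa}\big(2E'-(1+\kappa^2)K'\big)=\frac{E'-\kappa^2K'}\kappa .$$

Together they give

$$\frac{d\log a}{d\kappa}=-\frac2\pi(K'-E')\frac{dK}{d\kappa}<0 .$$

As $\kappa\to0$, we have $K=\pi/2+O(\kappa^2)$, $E'\to1$ and $K'=\log(4/\kappa)+o(1)$, so $a\to e/2$. As $\kappa\to1$, we have $2E'-(1+\kappa^2)K'=O(\kappa'^4)$ and $K=\log(4/\kappa')+o(1)$, so

$$a-1\sim\kappa'^2/4\sim4e^{-\pi\tau}. \tag{10}$$

Thus $a$ decreases continuously from $e/2$ to $1$, while $\tau$ increases continuously from $2/e$ to $\infty$.

Both the lower bound and the construction rest on the following function.

**Lemma 4**: Fix $\kappa$, and let $c=\kappa a$ and $\Sigma=[-c,c]\cup\{x\in\mathbb R:|x|\ge a\}$. There is a continuous function $U$ on $\mathbb C\setminus\{0\}$, harmonic outside $\Sigma$, with these properties.

(a) On the real line, $U(x)\le\min\{\log|x|,0\}$. Moreover $U(x)=\log|x|$ for $|x|\le c$, $U(x)<0$ for $|x|<a$, and $U(x)=0$ for $|x|\ge a$.

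(b) The function $U(z)-\log|z|$ is Lipschitz. Also $U(z)=\tau|y|+O(1)$ for $|z|\ge1$, and $U(a+iy)=o(y)$ as $y\downarrow0$.

(c) There is a bounded function $\psi\ge0$, with $\psi(t)\to\tau/\pi$ as $t\to\infty$, such that

$$U(z)=\log|z|+\int_0^\infty\log|1-z^2/t^2|\,\psi(t)\,dt\qquad(y\ne0).$$

**Proof**

In the upper half-plane let $S(z)=\sqrt{(z^2-c^2)(z^2-a^2)}$, with $S\sim z^2$ at infinity. Its boundary values on $(0,c)$, $(c,a)$ and $(a,\infty)$ are $-|S|$, $i|S|$ and $|S|$. Put $x_0^2=a^2(1-E/K)$ and

$$\Phi(z)=1-i\tau\int_0^z\frac{\zeta^2-x_0^2}{S(\zeta)}d\zeta,\qquad U(z)=\log|z|+\operatorname{Re}\int_0^z\frac{\Phi(\zeta)-1}\zeta d\zeta .$$

Extend $U$ by $U(\bar z)=U(z)$. Since $\Phi(-\bar z)=\overline{\Phi(z)}$, the function $U$ is even. In the upper half-plane, $U_x-iU_y=\Phi(z)/z$.

The standard elliptic integrals are

$$\int_0^c\frac{dx}{|S|}=\frac Ka,\quad\int_0^c\frac{x^2dx}{|S|}=a(K-E),\quad\int_c^a\frac{dx}{|S|}=\frac{K'}a,\quad\int_c^a\frac{x^2dx}{|S|}=aE'.$$

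The first two give $\Phi(c)=1$ and $0<x_0<c$. The last two and Legendre's relation give $\Phi(c)-\Phi(a)=\pi\tau a/(2K)=1$. Therefore:

- on $[0,c]$, $\operatorname{Re}\Phi=1$ and $\operatorname{Im}\Phi\le0$;
- on $[c,a]$, $\Phi$ is real and decreases strictly from 1 to 0;
- on $[a,\infty)$, $\operatorname{Re}\Phi=0$ and $\operatorname{Im}\Phi\le0$.

So $U=\log x$ on $(0,c]$, and $U$ is constant on $[a,\infty)$. On $(c,a)$, $U$ increases and $U-\log x$ decreases, both strictly. On this interval $U_y=0$, so $U$ is harmonic across it by reflection.

To finish (a), we show that $U(a)=0$. Let $L(x)=\log(x/\sqrt{ac})$. Integration by parts gives

$$U(a)=-\int_c^a\Phi'(x)\log x\,dx=\log\sqrt{ac}+\tau\int_c^a(x^2-x_0^2)L\,\frac{dx}{|S|}.$$

The substitution $x\mapsto ac/x$ preserves the measure $dx/|S|$ and changes the sign of $L$. So the term with $x_0^2$ vanishes. Using this substitution and $(|S|/x)'=-(x^2-a^2c^2/x^2)/|S|$, we have

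$$2\int_c^a\frac{x^2L}{|S|}dx=-\int_c^a\Big(\frac{|S|}x\Big)'L\,dx=\int_c^a\frac{|S|}{x^2}dx=\int_c^a\frac{a^2+c^2-2x^2}{|S|}dx=a\big((1+\kappa^2)K'-2E'\big).$$

Now $U(a)=0$ is exactly the definition (9).

At infinity, $\Phi=-i\tau z+C_0+O(1/z)$. Since $\Phi$ is real on the imaginary axis and imaginary on $(a,\infty)$, we have $C_0=0$. Hence $(\Phi-1)/z$ is bounded and $\Phi/z=-i\tau+O(z^{-2})$. Together with $\Phi(a)=0$, this proves (b).

Finally let $\psi(t)=-\operatorname{Im}\Phi(t)/(\pi t)$. By Poisson's formula, the analytic functions

$$\frac{\Phi(z)-1}z\qquad\text{and}\qquad\int_0^\infty\frac{2z}{z^2-t^2}\psi(t)\,dt$$

have the same imaginary part in the upper half-plane. Both are imaginary on the imaginary axis, so they are equal. Integration gives (c). ∎

**Lower bound**

We use two classical facts. First, an entire function of exponential type at most $t$ that is bounded by $A$ on $\mathbb R$ is bounded by $Ae^{t|y|}$ on $\mathbb C$. Second, consider a subharmonic function that is bounded above on the plane slit along real intervals. If its upper limit is at most 0 at all but finitely many boundary points, then it is at most 0 everywhere. This is the extended maximum principle [18, Theorem 3.6.9].

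**Lemma 5**: Under (7), if $\tau(\kappa)>2\lambda/e$, then every sequence of symmetric filters of length $N$ has $\liminf\hat J\ge a(\kappa)$.

**Proof**

We may assume that $\hat J$ is bounded. By (8), periodicity and $|X|\le|x|$, we have $|G(\omega_0x)|\le C|x|^k$ for all real $x$. Also $|G|\le1+\sqrt N\|h\|=O(\sqrt k)$. So, for a suitable constant $C$, the function $\Gamma(z)=G(\omega_0z)/(C\sqrt k)$ satisfies

$$|\Gamma(x)|\le\min\{|x|^k,1\}.$$

Its type is at most $M\omega_0$, which is at most $\tau k$ for large $k$.

By Lemma 4, $\log|\Gamma|-kU$ is subharmonic outside $\Sigma$, bounded above, and at most 0 on $\Sigma\setminus\{0\}$. The extended maximum principle gives

$$|G(\omega_0x)|\le C\sqrt k\,e^{kU(x)}.$$

Hence $H(\omega_0x)\to1$ uniformly on compact subsets of $(0,a)$. The first term of (8) is therefore at least $a-o(1)$. ∎

**Construction of the filter**

We first build a prototype that does not depend on $n$. Its zeros are placed according to the density $\psi$, which is a usual device in weighted approximation [15].

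**Lemma 6**: Fix $\kappa$ and $a_1>a$. There are an even integer $r\ge2$ and a real even entire function $B$ of exponential type at most $\tau r$ such that

$$\max_{\mathbb R}|B|=1,\qquad|B(x)|\le\tfrac14|x|^r\ \ (x\in\mathbb R),\qquad|B(x)|\le\tfrac14|x|^{-3}\ \ (|x|\ge a_1).$$

**Proof**

The constants $C$ below do not depend on $r$ or $z$. Let $t_j$ be the least $t$ with $r\int_0^t\psi=j$. Since $t_j\ge j/(Cr)$, the product

$$B_1(z)=z^r\prod_{j\ge1}(1-z^2/t_j^2)$$

converges. Let $Z(t)$ be the fractional part of $r\int_0^t\psi$, so that $0\le Z(t)\le\min\{1,Crt\}$. Lemma 4(c) and integration by parts give, for $y\neq0$,

$$\log|B_1(z)|-rU(z)=\int_0^\infty Z(t)\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)dt .$$

For $t\ge2|z|+2$ the integrand has modulus at most $3|z|^2/t^3$. On the remaining interval we estimate the three terms separately. The result is

$$\big|\log|B_1(z)|-rU(z)\big|\le C\log\big(r(2+|z|)\big)\qquad(|y|\ge1/r). \tag{11}$$

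Now $|B_1(z)/z^r|$ increases with $|y|$, and $U-\log|z|$ is Lipschitz. So the upper bound for $|B_1|$ in (11) holds for all $z$, with a larger $C$. In particular, $B_1$ has type at most $\tau r$.

Choose $\varepsilon>0$ with $(1+2\varepsilon)(a+\varepsilon)\le a_1$. Let $\chi(z)=\sin(\eta z)/(\eta z)$, where $0<\eta\le2\varepsilon\tau$ is so small that $\eta(a+\varepsilon)\le1$ and $\chi(a)\ge1/(1+\varepsilon)$. For large $r$, the function $B_1\chi^r$ tends to zero at both ends of the real line, and it has type at most $(\tau+\eta)r$. Let $A$ be its maximum modulus on $\mathbb R$. Evaluating it at $a+i/r$ and using (11), we get $A\ge r^{-C}\chi(a)^r$. Hence $B_2=B_1\chi^r/A$ satisfies

$$|B_2(x)|\le\big(r(2+|x|)\big)^C\Big(\min\{|x|,1\}\frac{|\chi(x)|}{\chi(a)}\Big)^r .$$

For $|x|\le a+\varepsilon$, this is at most $r^C((1+\varepsilon)|x|)^r$, with a larger $C$. For $|x|\ge a+\varepsilon$, the ratio $|\chi(x)|/\chi(a)$ is at most $\chi(a+\varepsilon)/\chi(a)<1$ and is $O(1/|x|)$. So $|x|^3B_2(x)\to0$ uniformly there as $r\to\infty$. Since $a>1$, the function $B(z)=B_2(z/(1+2\varepsilon))$ has all the required properties for large even $r$. ∎

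**Lemma 7**: Under (7), if $\tau(\kappa)<2\lambda/e$ and $a_1>a(\kappa)$, then there are symmetric filters of length $N$ with $\limsup\hat J\le a_1$.

**Proof**

Fix $B$ and $r$ from Lemma 6. Constants may now depend on them. The function $Q(z)=B(z)/z^r$ is entire and even, has type at most $\tau r$, and is $O(|x|^{-r-3})$ on $\mathbb R$. Define

$$P(x)=X^r\sum_{l\in\mathbb Z}Q(x+2\pi l/\omega_0).$$

By the Paley-Wiener theorem and Poisson summation, $P$ is an even trigonometric polynomial in $\omega=\omega_0x$. So it is a polynomial in $X^2$, of degree at most $\tau r/\omega_0+r/2$. Uniformly for $0\le x\le\pi/\omega_0$,

$$P(x)=(X/x)^rB(x)+O(X^r\omega_0^{r+3}),\qquad X\le\min\{x,2/\omega_0\}.$$

For small $\omega_0$ it follows that, on this interval,

$$|P(x)|\le\tfrac13X^r,\qquad|P(x)|\le\tfrac13x^{-2}\ \ (x\ge a_1).$$

Also $P\to B$ locally uniformly, so $|P|\ge2/3$ on a fixed subinterval of $(0,\infty)$.

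Let $j$ be the even integer with $k\le jr<k+2r$. We define the filter by

$$H(\omega_0x)=\frac{\int_x^{\pi/\omega_0}P(t)^j\,\omega_0^{-1}\sin(\omega_0t)\,dt}{\int_0^{\pi/\omega_0}P(t)^j\,\omega_0^{-1}\sin(\omega_0t)\,dt}. \tag{12}$$

Since $\omega_0^{-1}\sin(\omega_0x)\,dx=X\,dX$, this is a polynomial in $X^2$. Its degree is at most $j\deg P+1\le(\tau+o(1))k/\omega_0$, which is at most $M$ for large $k$.

The response decreases from 1 to 0, and the denominator in (12) is at least $C^{-1}(2/3)^j$. For $X\le2$ we therefore have

$$0\le G\le C2^{-j}X^{jr+2}\le C'2^{-j}X^k .$$

For $X\ge2$ we have $0\le G\le1\le2^{-k}X^k$. So the second term of (8) tends to zero.

For $x\ge a_1$, equation (12) gives $H\le C2^{-j}\int_x^\infty t^{1-2j}dt\le C2^{-j}x^{-2}$. So the first term of (8) is at most $a_1+o(1)$. ∎

**Theorem 2**: Under (7), $R(N)/MMSE\to\Psi(\lambda)$, where

$$\Psi(\lambda)=\begin{cases}1/\lambda,&0<\lambda\le1,\\[2pt] \dfrac2e\,a(\kappa)\ \text{ with }\ \tau(\kappa)=\dfrac{2\lambda}e,&\lambda>1,\end{cases}$$

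and $a,\tau$ are given by (9). As $\lambda\to\infty$,

$$\Psi(\lambda)=\frac2e\Big(1+(4+o(1))\,e^{-2\pi\lambda/e}\Big).$$

**Proof**

For $\lambda>1$, we combine Lemmas 1, 5 and 7. Then we let $\tau(\kappa)$ tend to $2\lambda/e$ from either side, and let $a_1$ tend to $a(\kappa)$.

For $\lambda\le1$, Theorem 1 and Property 2 give $R(N)\ge\sigma^2V_n\sim MMSE/\lambda$. When $\lambda<1$, the filter $W_n$ attains this bound asymptotically by (6). When $\lambda=1$, we use $W_n$ with the largest odd length not exceeding $\min\{N,N_{opt}\}$.

The last statement is (10). ∎

**SG filters with higher order**

A longer window can also be used by raising the order of the SG filter. Let $R_{SG}(N)$ be the least worst-case MSE on the same class $\mathcal F$ among SG filters of any even order $n_1$ and any odd length $N_1=2M_1+1$ with $n_1<N_1\le N$. Odd orders give no further filters. Put $k_1=n_1+2$ and

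$$g(z)=\operatorname{Re}\sqrt{1-z^2}+\log|z|-\log\big|1+\sqrt{1-z^2}\big|$$

with the principal square root. The function $g-\log|z|$ is harmonic on $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$ and equals $\log(e/2)$ at 0. Also $g=0$ on the two slits, $g=|y|+O(1)$ for $|z|\ge1$, and $g(z)=O(|z-1|^{3/2})$ near 1.

For $m\ge1$ define $\alpha(m)$ by

$$\log\alpha(m)=\sup_{0<x\le1}\big(mg(x)-\log x\big)=\sum_{j\ge1}\frac{m^{-2j}}{2j(2j+1)}. \tag{13}$$

The series is the value at $\sqrt{1-x^2}=1/m$, where the derivative $(m\sqrt{1-x^2}-1)/x$ changes sign. For $m=1$ it is the limit at $x=0$. The function $\alpha$ decreases from $e/2$ to 1.

**Lemma 8**: Consider SG filters with $k_1\to\infty$ and $k_1/N_1\to0$, and let $\Gamma(z)=G(k_1z/M_1)$. Then $\log|\Gamma|\le k_1g+o(k_1)$ uniformly on $\mathbb R$. For every closed interval $I\subset(0,1)$ of positive length, $\max_I(\log|\Gamma|-k_1g)=o(k_1)$.

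**Proof**

The function $\Gamma$ has type at most $k_1$ and a zero of order $k_1$ at 0. On $\mathbb R$ it is bounded by $A=1+\sqrt{N_1V_{n_1}}=O(\sqrt{k_1})$. So $u=k_1^{-1}\log|\Gamma/A|-g$ is subharmonic on $\Omega$ and bounded above. By the extended maximum principle $u\le0$, which proves the first statement.

By (3) and Stirling's formula, $\mu_{n_1}^{1/k_1}\,k_1/M_1\to e/2$. This means that $u(0)\to0$. The two-constant theorem [18, Theorem 4.3.7] gives $u(0)\le\eta_I\max_Iu$, where $\eta_I>0$ is the harmonic measure of $I$ at 0 in $\Omega\setminus I$. Therefore $\max_Iu\to0$. ∎

**Theorem 3**: Under (7), $R_{SG}(N)/MMSE\to\Psi_{SG}(\lambda)$. For $\lambda\le1$ we have $\Psi_{SG}(\lambda)=\Psi(\lambda)$. For $\lambda>1$,

$$\Psi_{SG}(\lambda)=\frac2e\,\alpha(m)>\Psi(\lambda),\qquad\text{where }\ \frac m{\alpha(m)}=\frac{2\lambda}e .$$

As $\lambda\to\infty$,

$$\Psi_{SG}(\lambda)=\frac2e\Big(1+\frac{e^2+o(1)}{24\lambda^2}\Big).$$

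**Proof**

The case $\lambda\le1$ is contained in the proof of Theorem 2. Let $\lambda>1$ and $\tau=2\lambda/e$, so that $m>1$.

For the lower bound, consider SG filters with bounded $\hat J$. For large $n$ they are not the identity filter, whose cost is $\pi/\omega_0$. So $G$ vanishes to order exactly $k_1$, and $b(h)<\infty$ forces $k_1\ge k$. By Property 2 and (8), $k_1/(M_1\omega_0)$ is bounded. Hence $k_1/N_1\to0$ and $k_1=O(k)$. Along a subsequence,

$$\frac{k_1}k\to m_1\ge1,\qquad\frac{k_1}{M_1\omega_0}\to\alpha_1\ge\frac{m_1}\tau ,$$

and the first term of (8) tends to $\alpha_1$.

Since the second term is bounded, $|\Gamma(x)|\le C\big(k_1x/(M_1\omega_0)\big)^k$ for $x>0$. Lemma 8, applied to arbitrarily short intervals, gives $m_1g(x)\le\log(\alpha_1x)$ on $(0,1)$. Therefore

$$\alpha_1\ge\max\{m_1/\tau,\ \alpha(m_1)\}\ge\alpha(m).$$

For the upper bound, take $N_1=N$ and $k_1\sim m_1k$ with $m_1>m$. Then $\alpha_1=m_1/\tau>\alpha(m_1)>1$. For $0<x\le k_1/(M\omega_0)$ we have $X/x\to1$ uniformly, so Lemma 8 and (13) give

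$$|G(\omega_0x)|/X^k\le\big(\alpha(m_1)/\alpha_1+o(1)\big)^k .$$

For larger $x\le\pi/\omega_0$, we have $|G|\le e^{o(k)}$ and $X\ge\alpha_1-o(1)$. So the second term of (8) tends to zero and $\hat J\to\alpha_1$. Letting $m_1\downarrow m$ proves the formula for $\Psi_{SG}$. Its behavior for large $\lambda$ follows from $\log\alpha(m)\sim1/(6m^2)$.

It remains to prove the strict inequality. Let $a$ and $U$ correspond to $\tau(\kappa)=\tau$. Since $R\le R_{SG}$, we have $a\le\alpha(m)$. Suppose that $a=\alpha(m)$, so that $m=\tau a$.

The function $u(z)=U(z)-mg(z/a)$ is then harmonic outside $\Sigma$ and bounded below. By (13) and Lemma 4(a), it is nonnegative on $\Sigma\setminus\{0\}$. The extended maximum principle gives $u\ge0$. Since $m>1$, $u$ tends to $+\infty$ at 0, so it is positive in the upper half-plane. Harnack's inequality now gives $u(a+iy)\ge y\,u(a+i)$ for $0<y\le1$. But $u(a+iy)=o(y)$ by Lemma 4(b) and the behavior of $g$ near 1. This is a contradiction. ∎

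## V. Numerical results

In this section, we evaluate the formulas of sections III and IV.

**Effect of the filter order**

For fixed $n$, $N\to\infty$ and $N=\lambda N_{opt}$ with $\lambda\le\lambda_c$, Theorem 1 gives

$$\frac{R(N)}{MMSE}\to\frac1\lambda\Big(\frac{2k}{2k+1}+\frac{2\lambda^{2k+1}}{2(2k+1)+k\lambda^{2k+1}}\Big).$$

Table 1 shows the values at $\lambda=1$ and $\lambda=\lambda_c$. For the order $n=2$ recommended in [3], the minimax filter at $N_{opt}$ is approximately $\frac9{11}W_2+\frac2{11}W_4$. It gains about 2% over $W_2$.

Table 1: Minimax MSE for fixed order and large $N_{opt}$

| $n$ | $1-R/MMSE$ at $\lambda=1$ | $\lambda_c$ | $R/MMSE$ at $\lambda=\lambda_c$ |
|---|---|---|---|
| 0 | 1/30 | 1.63 | 0.92 |
| 2 | 2/99 | 1.39 | 0.93 |
| 4 | 3/208 | 1.29 | 0.94 |
| 6 | 4/357 | 1.23 | 0.94 |

**Effect of window length**

Table 2 lists the ratio $\lambda$ at which each limit curve of section IV reaches $(2/e)(1+\varepsilon)$. As $\varepsilon\to0$, this ratio is asymptotic to $\frac e{2\pi}\log\frac4\varepsilon$ for minimax filters and to $e/\sqrt{24\varepsilon}$ for SG filters. These values refer to the limit (7), in which $n$ tends to infinity first.

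Table 2: Window length, in units of $N_{opt}$, needed to approach Pinsker's bound

| $\varepsilon$ | Minimax filter | Best SG filter |
|---|---|---|
| 0.1 | 1.55 | 1.78 |
| 0.01 | 2.58 | 5.56 |
| 0.001 | 3.59 | 17.5 |

## VI. Conclusion

In this paper, we studied how far the worst-case MSE of the SG filter in Gaussian noise can be reduced by any sliding-window estimator. For windows from $n+5$ up to a sharp critical length, the minimax estimator is a mixture of two SG filters. For those not exceeding $N_{opt}$, it gains at most $1/30$. In the limit of high order with $N\gg n$, the length $N_{opt}$ of [3] is exactly the point where SG filters cease to be minimax. Beyond it, the elliptic curve (9) is a lower bound for all estimators, and the filters (12) come arbitrarily close to it. The exact minimax MSE for a fixed order beyond the critical length remains open.
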